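# Critical Temperatures and Learning Rates for Chaos and Universal Dynamics in Driven Iterative Softmax

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiňo (2007) studied iterative softmax (ISM), the renormalization step of self-organizing neural networks (SONN) run in isolation. He singled out two temperatures: $1/2$, above which ISM is a contraction, and a bifurcation temperature $T_*(N)$, where $N$ is the number of units. We ask what becomes of them when weight updates are restored. Our updates follow a prescribed periodic schedule and have size at most $\beta$. They are either additive biases or SONN updates with freely chosen learning rates.

For additive updates of unrestricted size, the bound $1/2$ cannot be improved for any $N\ge4$. It is the first in a sequence of exact thresholds: for $N\geq 2d+2$, driven ISM can emulate every continuous self-map of the $d$-dimensional ball, to any accuracy per period, *if and only if* $T<1/(d+1)$.

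We also locate the critical size of the updates. If $\beta<\beta_0=T\ln(NT)-T+1/N$, no schedule produces chaos. For fixed $d$ and small $T>1/N$, size $(1+o(1))\beta_0$ suffices to emulate all $d$-dimensional maps, provided SONN rates stay bounded away from 1. Consequently, at a fixed rate $\beta<1$, chaos sets in at temperature $(1+o(1))\beta/\ln N$, which is below $T_*(N)$ for large $N$. For fixed $N\geq4$ and vanishing updates, the chaotic temperatures shrink to the single point $1/N$.

## 1 Introduction

Self-organizing neural networks (SONN) for assignment problems (Smith, 1995; Guerrero et al., 2002) alternate between strengthening selected weights and renormalizing them by softmax at a temperature $T$. Kwok and Smith (2005) observed that, near a particular temperature, such networks move intermittently among good solutions. They related this behavior to the edge of chaos.

Tiňo (2007) approached the phenomenon by removing the updates. He classified the equilibria of the remaining system, iterative softmax (ISM), and proved that it is a contraction for $T>1/2$. He also approximated the temperature $T_*(N)$ at which its nearly one-hot attractors are lost. A finer bifurcation analysis followed in (Tiňo, 2009). More recently, Nair (2025) showed that $1/2$ is the exact Lipschitz constant of softmax in all $\ell_p$ norms. Wang (2026) derived the corresponding sharp uniqueness threshold for softmax with affine feedback, and Jones (2026) reported chaotic temperature bands in numerical experiments with softmax feedback. These results do not determine when updates can make ISM chaotic, or how complex it can then become.

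The latter question is one of expressive power. Narrow deep networks with adjustable weights are universal approximators (Kidger and Lyons, 2020). Networks with random weights and adjustable biases approximate functions and finite trajectories, at a width that grows with the accuracy (Williams et al., 2024). In driven ISM the width is fixed and the weight matrix is the identity. The units interact only through the normalizing sum.

In this paper we treat ISM driven by prescribed periodic updates of size at most $\beta$. We call the system *$d$-universal* if it can emulate every continuous self-map of the $d$-dimensional ball. There are two main results.

1. For $N\ge 2d+2$, sufficiently large additive updates give $d$-universality exactly when $T<1/(d+1)$. Adding more units, or arbitrary weight matrices of norm at most one, does not raise this threshold.
2. There is an explicit size $\beta_0(N,T)$ below which every recurrent response has the period of the schedule. For fixed $d$ and small $T>1/N$, this bound is sharp up to a factor $1+o(1)$, beyond which the system is already $d$-universal. This holds for additive updates, and for SONN updates with rates bounded away from 1.

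Several ingredients come from earlier work. Bounding dimension through products of singular values goes back to Douady and Oesterlé (1980). Universal dynamics were introduced by Bonatti and Díaz (2003). Obtaining arbitrary polynomial maps by rescaling long passages near a saddle is an idea from the theory of homoclinic tangencies (Gonchenko, Turaev, and Shilnikov, 2007; Turaev, 2015). That theory may perturb the map freely, whereas here the polynomial must be made by softmax itself. To make it, we use units as registers (Kidger and Lyons, 2020), linearize in the parameters (as in Jacot, Gabriel, and Hongler, 2018), and extract polynomials from a parametrized nonlinearity (in the spirit of Leshno et al., 1993).

Section 2 defines driven ISM. Sections 3 and 4 derive the limits imposed by the temperature and by the size of the updates. The construction that meets these limits occupies sections 5 and 6. Critical temperatures and learning rates are obtained in section 7, and section 8 summarizes the findings.

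## 2 Iterative softmax driven by weight updates

Let $S$ be the probability simplex in $\mathbb R^N$, let $S^0$ be its relative interior, and let $\overline w=(N^{-1},\dots,N^{-1})$. Write $H=\{x\in\mathbb R^N:\sum_i x_i=0\}$. The norm $|\cdot|$ is Euclidean. Softmax at temperature $T>0$ is

$$F_i(z)=\frac{e^{z_i/T}}{Z(z)},\qquad Z(z)=\sum_{j=1}^N e^{z_j/T}.$$

Fix $\beta>0$. An *input* is a vector $\eta\in[0,\beta]^N$, and it is *interior* if $\eta\in(0,\beta)^N$. One step of *driven ISM* is the map $G_\eta=F\circ U_\eta:S\to S^0$, where

$$U_\eta(w)_i=w_i+\eta_i(1-\kappa w_i),\qquad \kappa\in\{0,1\}. \tag{1}$$

The choice $\kappa=0$ gives *additive updates*. The choice $\kappa=1$ gives *SONN updates*, for which we always assume $\beta<1$. Each weight vector of a SONN with learning parameter $\beta$ evolves by such steps, with $\eta$ computed from the assignment costs. Here the inputs are prescribed instead. Our statements cover both values of $\kappa$ unless one is specified.

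The Jacobian of $G_\eta$ at $w$ is

$$T^{-1}\,\Sigma(p)\,\mathrm{diag}(1-\kappa\eta_i),\qquad p=G_\eta(w),\quad \Sigma(p)=\mathrm{diag}(p)-pp^{\top}. \tag{2}$$

The kernel of $\Sigma(p)$ consists of the constant vectors, so (2) is injective on $H$.

A *schedule* is a finite sequence of inputs $\eta(0),\dots,\eta(L-1)$, repeated periodically. Its *period map* is $\Phi=G_{\eta(L-1)}\circ\dots\circ G_{\eta(0)}$. We distinguish three properties of the system with given $N,T,\beta,\kappa$.

- It is *tame* if, for every schedule, every recurrent point of $\Phi$ is a fixed point. A point $w$ is recurrent if $\Phi^{n_j}(w)\to w$ for some $n_j\to\infty$.
- It *admits chaos* if some period map has positive topological entropy.
- It is *$d$-universal* if the following holds for the closed unit ball $\mathcal D\subset\mathbb R^d$. For every continuous $g:\mathcal D\to\mathcal D$ and every $\varepsilon>0$, there are a schedule, a compact set $K\subset S$ with $\Phi(K)\subset K$, and Lipschitz maps $E:\mathcal D\to K$ and $R:K\to\mathcal D$ such that

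$$R\circ E=\mathrm{id},\qquad |R(\Phi(w))-g(R(w))|\le\varepsilon\quad\text{for all }w\in K. \tag{3}$$

Thus $E$ encodes an initial condition, and the readout $R$ follows $g$ for all time, with error at most $\varepsilon$ per period. In our constructions $E$ and $R$ are affine.

A tame system does not admit chaos. By Poincaré recurrence, its invariant measures are carried by fixed points. The topological entropy, being the supremum of the entropies of these measures (Walters, 1982), is therefore zero. In the other direction, a standard covering argument shows that universality implies chaos.

**Lemma 2.1** *A $d$-universal system has a period map $\Phi$ with entropy at least $\ln2$. Moreover, $\Phi$, $E$ and $R$ can be chosen so that $R\Phi^nE(x)=y$ has at least $2^n$ solutions whenever $n\geq1$ and $|y|\le 3/4$.*

**Proof:** Fix a unit vector $e$. For $s=\pm1$, let $\mathcal D_s$ be the closed ball of radius $1/4$ about $se/2$. Choose a continuous $g:\mathcal D\to\mathcal D$ with $g(x)=4x-2se$ on $\mathcal D_s$, and apply (3) with $\varepsilon=1/4$. Put $h_j=R\Phi^jE$. The errors $b_j=h_{j+1}-g\circ h_j$ are continuous and have norm at most $1/4$.

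Given signs $s_0,\dots,s_{n-1}$, define backwards

$$z_n(x)=y,\qquad z_j(x)=\tfrac12 s_je+\tfrac14\big(z_{j+1}(x)-b_j(x)\big).$$

By induction, $z_j(x)\in\mathcal D_{s_j}$ for $j<n$, and in particular $|z_j(x)|\le3/4$. Brouwer's theorem gives $x\in\mathcal D$ with $z_0(x)=x$. For this $x$, forward induction gives $h_j(x)=z_j(x)$ for all $j\le n$.

Different sign sequences yield readouts at least $1/2$ apart at some time $j<n$. This proves the count. It also proves the entropy bound, since $R$ is Lipschitz. *Q.E.D.*

## 3 Volume contraction in driven Iterative Softmax

The Lipschitz constant $1/2$ is the case $d=1$ of the following bound.

**Lemma 3.1** *For $p\in S$ and $1\le d\le N$, the $d$ largest eigenvalues of $\Sigma(p)$ have sum at most $d/(d+1)$ and product at most $(d+1)^{-d}$.*

**Proof:** Let $P$ be the orthogonal projection onto the span of $d$ leading eigenvectors. Let $v_i$ be the image under $P$ of the $i$-th coordinate vector. The sum in question is

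$$\mathrm{trace}(P\Sigma(p))=\sum_ip_i|v_i|^2-\Big|\sum_ip_iv_i\Big|^2=\min_c\sum_ip_i|v_i-c|^2 .$$

The points $v_i$ lie in a $d$-dimensional space and have mutual distances at most $\sqrt2$. By Jung's (1901) theorem, a subset of $\mathbb R^d$ of diameter $\delta$ lies in a ball of squared radius $\delta^2d/(2d+2)$. Taking $c$ to be the center of this ball bounds the sum. The eigenvalues are non-negative, so the arithmetic-geometric mean inequality bounds the product. *Q.E.D.*

**Theorem 3.2** *If $T\ge1/(d+1)$, driven ISM is not $d$-universal, whatever $N$ and $\beta$ are. This remains true if the updates (1) are replaced by arbitrary affine maps whose matrices have spectral norm at most 1.*

**Proof:** The updates do not increase lengths. By Lemma 3.1, the Jacobian of each step therefore multiplies $d$-dimensional volumes by at most $((d+1)T)^{-d}\le1$. (For $d>N$ these volumes are zero.)

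Suppose the system is $d$-universal, and take $h_n=R\Phi^nE$ from Lemma 2.1. Almost everywhere, the absolute Jacobian determinant of $h_n$ is at most $(\mathrm{Lip}\,R\cdot\mathrm{Lip}\,E)^d$. By the area formula for Lipschitz maps (Evans and Gariepy, 1992), its integral over $\mathcal D$ equals $\int\#h_n^{-1}(y)\,dy$. Hence

$$2^n(3/4)^d\le(\mathrm{Lip}\,R\cdot\mathrm{Lip}\,E)^d$$

for every $n$, which is impossible. *Q.E.D.*

## 4 Recurrent states under weak updates

Define

$$\beta_0(N,T)=T\ln(NT)-T+\frac1N. \tag{4}$$

Its derivative in $T$ is $\ln(NT)$. So $\beta_0$ vanishes at $T=1/N$, is positive elsewhere, and increases for $T>1/N$.

**Theorem 4.1** *For all $N\geq 2$ and $T>0$, driven ISM is tame whenever $\beta<\beta_0(N,T)$.*

**Proof:** Put $\theta=T/(1-\kappa\beta)\geq T$. We first show that a coordinate at or below $\theta$ is trapped. Updates do not decrease coordinates, so Jensen's inequality gives $Z(U_\eta(w))\ge Ne^{1/(NT)}$. If $w_i\le\theta$, then $U_\eta(w)_i\le\beta+(1-\kappa\beta)w_i\le\beta+T$. Therefore

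$$G_\eta(w)_i\le \frac1N\exp\Big(1+\frac\beta T-\frac1{NT}\Big)=Te^{(\beta-\beta_0)/T}=:T_1<T. \tag{5}$$

Take a schedule of length $L$ and a trajectory $w(t)$ with $w(0)$ recurrent. By continuity, $w(t+n_jL)\to w(t)$ for every $t\ge0$. A coordinate that is ever at most $\theta$ is at most $T_1$ at all later times by (5), and hence at all times by recurrence. The units thus split into two sets: $w_i(t)>\theta$ for all $t$ if $i\in I$, and $w_i(t)\le T_1$ for all $t$ if $i\in J$.

Let $\Delta(t)=w(t+L)-w(t)\in H$. Applying the mean value theorem to the logarithm gives

$$\Delta_i(t+1)=a_i(t)\Delta_i(t)-\ell_i(t)c(t),\qquad a_i(t)=\frac{(1-\kappa\eta_i(t))\,\ell_i(t)}{T}. \tag{6}$$

Here $\ell_i(t)$ lies between $w_i(t+1)$ and $w_i(t+L+1)$, and $c(t)$ is the difference of the logarithms of the two normalizing sums. Hence $a_i>1$ on $I$ and $0<a_i<1$ on $J$.

Write $x^\pm=\max(\pm x,0)$. For $x\in H$ put

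$$V(x)=\sum_{i\in I}x_i^--\sum_{i\in J}x_i^+ .$$

Since $\sum_i x_i=0$, we have $V(-x)=V(x)$. Let $\mathcal C$ be the cone of those $x\in H$ that are non-negative on $I$ and non-positive on $J$.

If $c(t)\ge0$, then (6) gives

$$\Delta_i^-(t+1)\ge a_i\Delta_i^-(t),\qquad \Delta_i^+(t+1)\le a_i\Delta_i^+(t).$$

So $V(\Delta(t+1))\ge V(\Delta(t))$, and equality forces both $\Delta(t)$ and $\Delta(t+1)$ to lie in $\mathcal C$. If $c(t)\le0$, the same argument applies to $-\Delta$, and equality forces both vectors to lie in $-\mathcal C$.

The sequence $V(\Delta(t))$ is thus non-decreasing. It returns arbitrarily close to its initial value at arbitrarily late times, so it is constant.

Suppose $\Delta(0)\ne0$. Then no $\Delta(t)$ vanishes, since it would stay zero, contrary to recurrence. As $\mathcal C\cap(-\mathcal C)=\{0\}$, all $\Delta(t)$ lie in the same one of the two cones. Every non-zero $x\in\mathcal C$ has $\sum_{i\in I}x_i>0$. Hence $\sum_{i\in I}w_i(nL)$ is strictly monotone in $n$, again contrary to recurrence. So $\Delta(0)=0$. *Q.E.D.*

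## 5 Writing polynomials into a block of units

Fix a *block* $B$ of $k$ units, $2\le k<N$. Let $H_B$ be the space of vectors in $H$ supported on $B$, and let $P_B$ be the orthogonal projection onto it. A vector is *flat* if it is constant on $B$, that is, if $P_B$ annihilates it. Let $M$ be the affine space of flat vectors with coordinate sum 1.

A flat input maps $M$ into itself, and it does so by a local diffeomorphism because (2) is injective on $H$. We say that $\eta$ *holds* $p$ if $G_\eta(p)=p$. The *$n$-jet* of a function at a point is its Taylor polynomial of degree $n$ there.

We will break the symmetry of the block very slightly at each step. Each such perturbation leaves in $H_B$ a vector multiplied by a function of the initial state. The first lemma shows that these functions are rich enough.

**Lemma 5.1** *Let a flat interior input $\eta^*$ hold a flat point $p^*\in S^0$. For flat inputs $\eta,\zeta$ and $w\in M$, let $u_1(w)$ and $u_2(w)$ be the values on $B$ of $G_\eta(w)$ and $G_\zeta G_\eta(w)$. Put*

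$$\varphi_{\eta,\zeta}=\frac{1-\kappa u_2}{u_1u_2}.$$

*Then, for every $n$, as $\eta$ and $\zeta$ range over the flat inputs in any neighborhood of $\eta^*$, the $n$-jets of $\varphi_{\eta,\zeta}$ at $p^*$ span all $n$-jets of functions on $M$.*

**Proof:** Describe a flat vector $z$ by its value $z_0$ on $B$ and its other coordinates $z_1,\dots,z_{N-k}$. Then $Z=ke^{z_0/T}+\sum_{j\ge1}e^{z_j/T}$. With $z=U_\eta(w)$ and $v=F(z)$,

$$\varphi_{\eta,\zeta}(w)=\frac1{v_0}\Big[k-\kappa+\sum_{j\ge1}\exp\frac{U_\zeta(v)_j-U_\zeta(v)_0}{T}\Big].$$

The derivative in $\zeta_1$ at $\zeta=\eta^*$ is a positive constant times

$$\Psi(z)=(Z-\kappa e^{z_1/T})\,e^{-z_0/T}\exp(W/Z),\qquad W=a_1e^{z_1/T}-a_0e^{z_0/T},$$

where $a_j=(1-\kappa\eta_j^*)/T>0$.

Suppose that a non-zero linear functional $\mathcal L$ on $n$-jets annihilates all $\varphi_{\eta,\zeta}$. It then annihilates $\Psi\circ U_\eta|_M$ for all flat $\eta$ near $\eta^*$.

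Use coordinates $s_j=z_j$ if $\kappa=0$, and $s_j=-\ln(1-z_j)$ if $\kappa=1$. In these coordinates $U_\eta$ is a translation, whose vector ranges over an open set as $\eta$ varies. The functional $f\mapsto\mathcal L(f|_M)$ has the form $f\mapsto\Lambda(\partial_s)f(p^*)$ for a non-zero polynomial $\Lambda$. Consequently,

$$\Lambda(\partial_s)\Psi=0 \tag{7}$$

on a real open set. By analytic continuation, (7) holds on the connected set $\{s\in\mathbb C^{N-k+1}:Z\ne0\}$.

We now use the essential singularity of $\Psi$ along $Z=0$. Take positive numbers $\xi_1,\dots,\xi_{N-k}$ and put $\xi_0=-\sum_{j\ge1}\xi_j$. Choose complex $z_j$ with

$$ke^{z_0/T}=\xi_0,\qquad e^{z_j/T}=\xi_j\quad(j\ge1),$$

avoiding the value $z_j=1$ if $\kappa=1$. At such a point $Z=0$ and $W>0$. Near it,

$$\partial_j\Psi=\Psi Z^{-2}(-W\partial_jZ+Zh_j)$$

with $h_j$ holomorphic. Induction on the multi-index $\alpha$ gives

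$$\partial^\alpha\Psi=\Psi Z^{-2|\alpha|}\big[(-W\nabla_sZ)^\alpha+Zh_\alpha\big]$$

with $h_\alpha$ holomorphic. Let $\Lambda_m$ be the leading homogeneous part of $\Lambda$, of degree $m$. Multiply (7) by $Z^{2m}/\Psi$ and approach the chosen point. Since $\partial Z/\partial s_j=\xi_j(1-\kappa z_j)/T$ there, we obtain

$$\Lambda_m\big(\xi_0(1-\kappa z_0),\dots,\xi_{N-k}(1-\kappa z_{N-k})\big)=0. \tag{8}$$

Let $\kappa=1$. Each $z_j$ can be changed independently by multiples of $2\pi iT$. By (8), $\Lambda_m$ vanishes on a product of infinite sets, so $\Lambda_m=0$.

Let $\kappa=0$. By (8), $\Lambda_m$ vanishes on an open part of the hyperplane $\sum_j\xi_j=0$, and hence on all of it. In this case $\Lambda(\partial)$ involves only derivatives along $M$, so $\Lambda_m$ is invariant under translations by multiples of $(k,1,\dots,1)$. That vector is transversal to the hyperplane, so again $\Lambda_m=0$.

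Both cases contradict $\Lambda\ne0$. *Q.E.D.*

**Lemma 5.2** *Let $p,p^*\in S^0$ be flat. Suppose that a flat interior input holds $p^*$, and that some schedule of flat interior inputs takes $p$ to $p^*$. Let $Q:H\to H_B$ be a polynomial map of degree at most $n$, with $n\ge1$. Then for all sufficiently small $\rho,\delta>0$ there is a schedule whose period map satisfies*

$$P_B\Phi_{\rho,\delta}(p+x)=\delta\rho^nQ(x/\rho)+O(\delta\rho^{n+1}+\delta^2) \tag{9}$$

*for all flat $x\in H$ with $|x|\le2\rho$. Moreover, $\Phi_{\rho,\delta}(p)=p^*+O(\delta)$. The implied constants, and a Lipschitz constant of $\Phi_{\rho,\delta}$, are independent of $\rho$ and $\delta$.*

**Proof:** Consider a schedule $\eta(0),\dots,\eta(L-1)$ of flat interior inputs taking $p$ to $p^*$, with period map $\Phi$. For an initial state $w\in M$, let $u_t(w)$ be the value on $B$ at time $t$. Put

$$\varphi_t=\frac{1-\kappa u_t}{u_1\cdots u_t},\qquad 0\le t<L.$$

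Choose the schedule so that the span of the $n$-jets of the $\varphi_t$ at $p$ has the largest possible dimension. We claim that this span contains all $n$-jets.

Append two flat inputs $\eta,\zeta$ close to the input $\eta^*$ that holds $p^*$. They take $p^*$ to a nearby flat point $\tilde p$. Append as a third input the solution $\tilde\eta$ of $U_{\tilde\eta}(\tilde p)=U_{\eta^*}(p^*)$. It is flat and interior, and it takes $\tilde p$ back to $p^*$. The longer schedule keeps the old functions $\varphi_t$ and also has

$$\varphi_{L+2}=(u_1\cdots u_L)^{-1}\,(\varphi_{\eta,\zeta}\circ\Phi).$$

By maximality, the jet of this function lies in the old span. Composition with a local diffeomorphism and multiplication by a non-vanishing function are linear bijections on jets. The claim therefore follows from Lemma 5.1.

Now replace $\eta(t)$ by $\eta(t)+\delta c_t$, with $c_t\in H_B$. For $w\in M$, let $y_t$ be the derivative of $P_Bw(t)$ in $\delta$ at $\delta=0$. If $v$ is flat with value $u$ on $B$, then $P_B\Sigma(v)=uP_B$. So (1) and (2) give

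$$y_{t+1}=\frac{u_{t+1}}T\big[(1-\kappa\eta_B(t))\,y_t+(1-\kappa u_t)\,c_t\big],\qquad y_0=0,$$

where $\eta_B(t)$ is the value of $\eta(t)$ on $B$. It follows that

$$y_L(w)=u_1(w)\cdots u_L(w)\sum_{t<L}\alpha_t\varphi_t(w)\,c_t$$

with constants $\alpha_t>0$. By the claim, the linear map from $(c_0,\dots,c_{L-1})$ to the $n$-jet of $y_L:M\to H_B$ at $p$ is onto. Fix a linear right inverse of it.

The polynomials $x\mapsto\rho^nQ(x/\rho)$, $0<\rho\le1$, have uniformly bounded coefficients. Their restrictions to flat $x$ are therefore the jets produced by uniformly bounded vectors $c_t(\rho)$. Taylor's theorem gives

$$y_L(p+x)=\rho^nQ(x/\rho)+O(\rho^{n+1})$$

for flat $x\in H$ with $|x|\le2\rho$.

For small $\delta$, the vectors $\eta(t)+\delta c_t(\rho)$ are inputs. Since $P_B\Phi=0$ on $M$, expansion in $\delta$ gives (9). The other assertions hold because $L$ is fixed and the steps are smooth in the state and the input. *Q.E.D.*

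When the output need not be fed back, this lemma already gives universal approximation at every temperature.

**Corollary 5.3** *Let $T>0$ and $\beta>0$, and let $N\ge m+d+1$ with $m,d\ge1$. Every continuous $f:[0,1]^m\to\mathbb R^d$ is a uniform limit of maps $R\circ\Phi\circ E$, where $\Phi$ is a period map and $E:[0,1]^m\to S$ and $R:S\to\mathbb R^d$ are affine.*

**Proof:** Take $k=d+1$ and $p=p^*=\overline w$, which is held by $(\beta/2,\dots,\beta/2)$. Identify $H_B$ with $\mathbb R^d$. The flat vectors of $H$ form a space of dimension $N-k\ge m$, so a linear injection $\iota$ maps the cube into its unit ball. Choose a polynomial $Q$ with $Q\circ\iota$ close to $f$. In (9), take $\delta=\rho^{n+1}$, $E=\overline w+\rho\iota$ and $R=P_B/(\delta\rho^n)$. The additional error is $O(\rho)$. *Q.E.D.*

## 6 Universal dynamics near saddle equilibria

To iterate a map, the system must itself magnify the small output in (9). We use two disjoint blocks $A$ and $B$ of $k=d+1$ units each, so $N\ge2k$. They take turns in being written into and magnified. Define $H_A$ and $P_A$ in the same way as $H_B$ and $P_B$.

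For $1/N\le\gamma<1/k$, put

$$q=\frac{1-k\gamma}{N-k},\qquad r=\frac{T\ln(\gamma/q)-\gamma+q}{1-\kappa\gamma}. \tag{10}$$

Let $p^B$ equal $\gamma$ on $B$ and $q$ elsewhere, and define $p^A$ likewise. These points have the two-valued form of the equilibria in (Tiňo, 2007). If $0\le r\le\beta$, the input equal to $r$ on $B$ and to $0$ elsewhere holds $p^B$.

Substitution in (2) shows that $H$ splits into three orthogonal eigenspaces of the Jacobian at $p^B$. They are $H_B$, the vectors of $H$ that vanish on $B$, and the line of vectors in $H$ that are constant both on $B$ and off $B$. The respective eigenvalues are

$$\lambda=\frac{(1-\kappa r)\gamma}T,\qquad \mu=\frac qT,\qquad \nu=(1-k\gamma)\lambda+k\gamma\mu. \tag{11}$$

The second eigenspace contains $H_A$.

**Theorem 6.1** *Let $k=d+1$ and $N\ge2k$. Suppose that for some $\gamma\in[1/N,1/k)$:*

1. *$0\le r\le\beta$, $\lambda>1$, $\lambda\mu<1$ and $\nu<1$;*
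2. *an interior input holds $p^B$, a schedule of interior inputs takes $p^A$ to $p^B$, and all these inputs are constant on $B$.*

*Then driven ISM is $d$-universal, with affine $E$ and $R$, and with $K$ convex and of non-empty interior in $S$.*

**Proof:** We have $0<\mu<\nu<1$. Fix $\sigma$ with $\mu<\sigma<1/\lambda$. For small $\rho>0$ and a positive integer $m$, define

$$K_A=\{p^A+x:\ x\in H,\ |P_Ax|\le\rho,\ |x-P_Ax|\le\rho,\ |P_Bx|\le\rho\sigma^m\}\subset S.$$

Define $K_B$ by exchanging the blocks.

Let $Q:H_A\to H_B$ be a polynomial map of degree at most $n$, with $|Q|<1$ on the closed unit ball. We claim that for all small $\rho$ and all $m\ge m_0(\rho)$, some schedule has a period map satisfying

$$\Phi(K_A)\subset K_B,\qquad P_B\Phi(w)/\rho=Q(P_Aw/\rho)+O(\rho)\quad\text{on }K_A. \tag{12}$$

All constants below are independent of $\rho$ and $m$.

*Writing.* Apply Lemma 5.2 to $Q\circ P_A$, with $p=p^A$, $p^*=p^B$ and $\delta=\rho^{1-n}\lambda^{-m}$. For $w=p^A+x\in K_A$, put $x_0=\Phi_{\rho,\delta}(w)-p^B$. The flat vector $x-P_Bx$ has norm at most $2\rho$ and is within $\rho\sigma^m$ of $x$. Its projection on $H_A$ is $P_Aw$. Hence (9) gives

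$$\lambda^mP_Bx_0=\rho Q(P_Aw/\rho)+O\big(\rho^2+\rho^{2-2n}\lambda^{-m}+\rho(\lambda\sigma)^m\big). \tag{13}$$

For large $m$ the error is $O(\rho^2)$. Also $|x_0|=O(\rho+\delta)$. So there is a constant $\Gamma$ such that $|x_0|\le\Gamma\rho$ and $\lambda^m|P_Bx_0|\le\Gamma\rho$ for large $m$.

*Magnifying.* Apply $m$ times the input equal to $r$ on $B$ and $0$ elsewhere. Write the resulting deviations from $p^B$ as $x_{t+1}=f(x_t)$, and put $y_t=P_Bx_t$ and $v_t=x_t-y_t$.

By symmetry, $f$ preserves the kernels of $P_A$ and $P_B$. Thus $P_Bf(x)-\lambda P_Bx$ vanishes when $P_Bx=0$, and its derivative is $O(|x|)$. The analogous statement holds for $P_Af(x)-\mu P_Ax$. Near the origin we therefore have

$$\begin{aligned}|y_{t+1}-\lambda y_t|&\le C|x_t|\,|y_t|,\\ |P_Ax_{t+1}|&\le(\mu+C|x_t|)\,|P_Ax_t|,\\ |v_{t+1}|&\le\nu|v_t|+C|x_t|^2.\end{aligned} \tag{14}$$

Choose $\tau$ with $\max(\nu,1/\lambda)<\tau<1$, and put $e_t=\tau^t+\tau^{m-t}$. We show by induction that, for $0\le t\le m$,

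$$|y_t|\le2\Gamma\rho\lambda^{t-m},\qquad |v_t|\le\Gamma\rho e_t. \tag{15}$$

This holds at $t=0$. If it holds up to time $t$, then $|x_s|\le3\Gamma\rho e_s$ for $s\le t$, and so $\sum_{s\le t}|x_s|\le6\Gamma\rho/(1-\tau)$. For small $\rho$ and $t<m$, (14) and $e_t\le2$ give

$$|y_{t+1}|\le\lambda^{t+1}|y_0|\prod_{s\le t}(1+C|x_s|)\le2\lambda^{t+1}|y_0|,$$

$$|v_{t+1}|\le\Gamma\rho e_t(\nu+18C\Gamma\rho)\le\Gamma\rho\tau e_t\le\Gamma\rho e_{t+1}.$$

This proves (15). In particular, $\sum_{t\le m}|x_t|=O(\rho)$. Using this in (14) yields

$$y_m=\lambda^my_0+O(\rho^2),\qquad |P_Ax_m|=O(\rho\mu^m),\qquad |v_m|\le\Gamma\rho\nu^m+O(\rho^2).$$

Together with (13), the first relation gives the estimate in (12). It also gives $|y_m|\le\rho$ for small $\rho$, because $|Q|<1$. The other two relations give $|P_Ax_m|\le\rho\sigma^m$ and $|v_m|\le\rho$ for small $\rho$ and large $m$. The claim follows.

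*Closing the cycle.* Identify $H_A$ and $H_B$ isometrically with $\mathbb R^d$. Given $g$ and $\varepsilon\in(0,1)$, choose a polynomial $Q$ with $|Q|<1$ and $|Q-g|\le\varepsilon/3$ on $\mathcal D$. Apply the claim to $Q$. Then apply it with the blocks exchanged to the map $y\mapsto(1-\varepsilon/3)y$. The hypotheses hold for the exchanged blocks by symmetry, and the same $\rho$ and $m$ can serve both times.

The concatenated schedule maps $K=K_A$ into itself. Put $E(x)=p^A+\rho x$ and $R(w)=P_Aw/\rho$. The error in (3) is at most $2\varepsilon/3+O(\rho)$, which is below $\varepsilon$ for small $\rho$. *Q.E.D.*

## 7 Critical temperatures and learning rates

We first show that Theorem 3.2 is exact.

**Theorem 7.1** *Let $N\ge2d+2$, and let the updates be additive. There is a finite $\beta$ for which driven ISM is $d$-universal if and only if*

$$T<\frac1{d+1}.$$

*For $N\ge4$, it admits chaos for some $\beta$ if and only if $T<1/2$.*

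**Proof:** Necessity in the first statement is Theorem 3.2. For sufficiency, put $k=d+1$ and let $\gamma$ increase to $1/k$. Then $r\to\infty$, $\lambda\to1/(kT)>1$, and $\mu,\nu\to0$. Fix $\gamma$ with $r>0$, $\lambda>1$, $\lambda\mu<1$ and $\nu<1$.

For $p\in\{p^A,p^B\}$, the vector $\eta_i=T\ln p_i^B-p_i+c$ is constant on $B$ and takes $p$ to $p^B$. Choose $c$ so that both vectors are positive. Then choose $\beta$ larger than $r$ and than all their coordinates. Theorem 6.1 now applies.

For $T<1/2$, the case $d=1$ and Lemma 2.1 give chaos. For $T\ge1/2$, Lemma 3.1 shows that no period map increases distances, so the entropy is zero. *Q.E.D.*

Smaller updates suffice if the saddle is only just unstable and the state is moved slowly between the blocks.

**Theorem 7.2** *Let $k=d+1$, $N\ge2k$ and $T>1/N$. Suppose that $\theta=T/(1-\kappa\beta)<1/k$, and put $q_\theta=(1-k\theta)/(N-k)$. Driven ISM is $d$-universal if*

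$$\beta>T\ln\frac{\theta}{q_\theta}-T+q_\theta. \tag{16}$$

**Proof:** Regard the quantities in (10) and (11) as functions of $\gamma$. We have $r(1/N)=0$ and $\lambda(1/N)=1/(NT)<1$. Inequality (16) is equivalent to $r(\theta)<\beta$. Let

$$\gamma_0=\inf\{\gamma\in[1/N,1/k):\lambda(\gamma)>1\}.$$

If $\kappa=0$, then $\gamma_0=\theta$. If $\kappa=1$, then $\lambda(\theta)>1$, so $\gamma_0<\theta$ and $r(\gamma_0)=1-T/\gamma_0<1-T/\theta=\beta$. In both cases $\gamma_0>1/N$, $\lambda(\gamma_0)=1$ and $r(\gamma_0)<\beta$.

Differentiating (10) gives

$$(1-\kappa\gamma)\frac{dr}{d\gamma}=\frac T\gamma(1-\lambda)+\frac k{N-k}\Big(\frac Tq-1\Big).$$

This is positive on $[1/N,\gamma_0]$, because $\lambda\le1$ and $q\le1/N<T$ there. At $\gamma_0$ we also have $\lambda\mu=\mu<1$ and $\nu<1$. Hence some $\gamma$ slightly above $\gamma_0$ satisfies condition 1 of Theorem 6.1, with $0\le r<\beta$ throughout $[1/N,\gamma]$.

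For condition 2, consider the points $p^A(s)$ and $p^B(s)$ with $1/N\le s\le\gamma$. They form a compact path from $p^A(\gamma)$ through $\overline w$ to $p^B(\gamma)$. Each point $p$ on the path is held by an input with coordinates $0$ and $r(s)$.

Add $c/(1-\kappa p_i)$ to the $i$-th coordinate of this input, and call the result $\eta(p)$. This shifts all updated coordinates by $c$, so $\eta(p)$ still holds $p$. For small fixed $c>0$, the inputs $\eta(p)$ lie in a compact subset of $(0,\beta)^N$.

If $\tilde p$ is a point of the path close enough to $p$, the solution $\eta$ of $U_\eta(\tilde p)=U_{\eta(p)}(p)$ is therefore interior. It is constant on $B$ and takes $\tilde p$ to $p$. The required closeness is uniform along the path, so finitely many such steps lead from $p^A(\gamma)$ to $p^B(\gamma)$. *Q.E.D.*

At low temperatures, the bounds of Theorems 4.1 and 7.2 agree to leading order, uniformly in $N$.

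**Corollary 7.3** *Fix $d\geq1$, $\varepsilon>0$ and $b\in(0,1)$. For SONN updates, assume $\beta\le b$. There is $T_0=T_0(d,\varepsilon,b)>0$ such that, whenever $1/N<T<T_0$, driven ISM is*

- *tame if $\beta<\beta_0(N,T)$;*
- *$d$-universal if $\beta\ge(1+\varepsilon)\beta_0(N,T)$.*

**Proof:** The first statement is Theorem 4.1. For the second, put

$$h(q)=T\ln(T/q)-T+q=\int_q^T\frac{T-s}s\,ds .$$

Then $\beta_0=h(1/N)\ge(T-1/N)^2/(2T)$, and the right side of (16) equals

$$h(q_\theta)-T\ln(1-\kappa\beta). \tag{17}$$

Implied constants below depend only on $d$ and $b$. Let $a=\theta-1/N$. Since $\theta-T=O(T\kappa\beta)$ and $\beta_0\le\beta$, we have $a^2=O(T\beta)$.

For small $T$ we have $k\theta\le1/2$ and $N>1/T\ge2k$. Hence

$$q_\theta\ge\frac1{2N},\qquad 0<\frac1N-q_\theta=\frac{ka}{N-k}\le\frac{2ka}N\le a,\qquad T-q_\theta\le2a.$$

The integral formula now gives $h(q_\theta)-h(1/N)\le8ka^2$. So (17) is at most

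$$\beta_0+O(T\beta)\le\frac{\beta}{1+\varepsilon}+O(T\beta),$$

which is less than $\beta$ for small $T$. *Q.E.D.*

We can now compare the onset of chaos with the bifurcation temperature $T_*(N)$.

**Corollary 7.4** *Fix $d\ge1$ and $0<\varepsilon<\beta<1$. For all sufficiently large $N$, driven ISM is*

- *tame if $T\ge(\beta+\varepsilon)/\ln N$;*
- *$d$-universal if $1/N<T\le(\beta-\varepsilon)/\ln N$.*

*For all sufficiently large $N$, it is tame at $T=T_*(N)$.*

**Proof:** For fixed $a>0$, we have $\beta_0(N,a/\ln N)\to a$. Since $\beta_0$ increases in $T>1/N$, the two listed statements follow from Theorem 4.1 and Corollary 7.3.

By Theorems 4.3 and 5.2 of (Tiňo, 2007), undriven ISM has an equilibrium with a single large coordinate $\gamma$ at temperature

$$T_e=\frac{N\gamma-1}{(N-1)\ln\frac{(N-1)\gamma}{1-\gamma}},$$

and this equilibrium is stable if $T_e>2\gamma(1-\gamma)$. For $\gamma=1-(\ln N)^{-2}$, we get $T_e=(1+o(1))/\ln N$, and the stability condition holds for large $N$. Thus $T_*(N)\ge(1+o(1))/\ln N$. Now apply the first statement with some $\varepsilon<1-\beta$. *Q.E.D.*

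The last assertion is asymptotic, and it does not conflict with experiments on small networks. For example, take SONN updates with $N=17$ and $T=0.19\approx T_*(17)$. By (4), the system is tame for $\beta\le0.09$. At $\beta=0.25$ and $d=1$, the right side of (16) is about $0.231$. So the system is 1-universal for all $\beta\ge0.25$, including the value $0.8$ used by Kwok and Smith.

In the limit of weak updates, a different temperature is distinguished.

**Corollary 7.5** *Fix $N\ge4$. Every temperature other than $1/N$ has a neighborhood in which driven ISM is tame for all sufficiently small $\beta$. For every $\beta>0$, the system is $(\lfloor N/2\rfloor-1)$-universal at all $T>1/N$ sufficiently close to $1/N$.*

**Proof:** The first statement follows from Theorem 4.1. For the second, we may decrease $\beta$, since this only removes inputs. Take $k=\lfloor N/2\rfloor$. At $T=1/N$ we have $q_\theta=T+O(\beta)$, and $h$ has a double zero at $T$. So (17) equals $\kappa\beta/N+O(\beta^2)$. For small $\beta$, both (16) and $\theta<1/k$ therefore hold at $T=1/N$. By continuity they hold for slightly larger $T$, where Theorem 7.2 applies. *Q.E.D.*

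## 8 Conclusions

The contraction temperature $1/2$ of (Tiňo, 2007) is the exact boundary of chaos for ISM with unrestricted additive updates, for every $N\ge4$. Below it lies a sequence of thresholds. With at least $2d+2$ units, all $d$-dimensional dynamics become available precisely when $T$ falls below $1/(d+1)$.

For bounded updates, the governing quantity is $\beta_0=T\ln(NT)-T+1/N$. Below it, every recurrent response has the period of the schedule. At small $T>1/N$, and with SONN rates bounded away from 1, updates only slightly larger give universality in any fixed dimension. For prescribed periodic updates, the edge of chaos therefore lies asymptotically at $\beta/\ln N$ when $\beta<1$ is fixed, and at $1/N$ when the updates vanish.

Our inputs are chosen in advance from the whole cube $[0,\beta]^N$. A SONN computes them from the current costs, and that feedback is not covered by these theorems. We give no bound on the length or precision of the emulating schedules, and the set $K$ may be very thin. We also do not know whether $2d+2$ is the least number of units for which Theorem 7.1 holds.
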